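# NEGATIVE PARAMETERS ACCELERATE THE CONJUGATE GRADIENT METHOD WITH EXACT LINE SEARCH ON TWO-SCALE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear conjugate gradient methods with exact line search on convex functions whose Hessians lie between $A$ and $KA$, where the fixed matrix $A$ has two eigenvalues with ratio $\kappa$. We give a hybrid method that alternates runs of negative parameters with runs of Fletcher–Reeves steps. If $\kappa/K^8$ exceeds an absolute constant, it reduces the error by a factor $\varepsilon$ in $O(K^5\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon))$ iterations, in every dimension. The negative parameters are necessary. Take any deterministic rule whose parameter is nonnegative whenever the Polak–Ribière–Polyak parameter is. For every large $\kappa$ there is a function of this class, with $K=O(\log^{24}\kappa)$ and $O(\kappa)$ variables, on which $\kappa$ iterations of the rule do not halve the error.

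AMS Mathematics Subject Classification: 65K05, 90C30, 90C60.

Key words and phrases: Nonlinear conjugate gradient method, negative parameter, exact line search, iteration complexity.

## 1. Introduction

Let $f:R^n\to R$ be differentiable, with minimum value $f^*$. A nonlinear conjugate gradient method for the problem

$$\min_{x\in R^n}f(x)\tag{1.1}$$

has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$

where $g_k=\nabla f(x_k)$. In this paper the line search is exact, so

$$g_{k+1}\cdot d_k=0,\qquad g_k\cdot d_k=-\|g_k\|^2.\tag{1.3}$$

Each of the classical formulas [1-5] then coincides with one of

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k\cdot(g_k-g_{k-1})}{\|g_{k-1}\|^2}.$$

Since Powell's counterexample [6], negative parameters have mostly been truncated or kept within safe bounds (see [7, 8]). Chu, Su and Du [9] proposed a hybrid whose parameter is never positive, and proved its global convergence. Their analysis uses only $|\beta_k|$, so it does not show whether the negative sign can make a method faster. We prove that it can, by a power of the condition number.

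Call $f$ a *two-scale function*, and write $f\in\mathcal F(\kappa,K)$, if for some $\theta>0$ and some orthogonal projector $P$, with $Q=I-P$,

$$f-\tfrac12x\cdot Ax\quad\text{and}\quad \tfrac K2x\cdot Ax-f\quad\text{are convex},\qquad A=\theta(P+\kappa^{-1}Q).\tag{1.4}$$

Examples are penalized or regularized objectives $h(Bx)+\kappa^{-1}r(x)$, where $h$, $r$ and the nonzero part of the spectrum of $B^TB$ are well conditioned. Steepest descent halves the error on this class in $O(K\kappa)$ iterations. For $K=1$ the classical methods terminate in two steps. We prove the following two results.

- Method 2.1, which uses negative parameters, halves the error in $O(K^5\sqrt\kappa\log\kappa)$ iterations, provided that $\kappa/K^8$ exceeds an absolute constant (Theorem 2.5).
- For large $\kappa$, every deterministic rule with $\beta_k\ge0$ whenever $\beta_k^{PRP}\ge0$ can need more than $\kappa$ iterations. This happens in dimension $O(\kappa)$, with $K=O(\log^{24}\kappa)$ and $Q$ of rank one (Theorem 3.1).

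Examples on which particular formulas are no faster than steepest descent are given in [10, 11]. Related lower bounds are known for subspace methods [12] and for heavy-ball methods with predetermined nonnegative parameters [13]. The methods of [14, 15] are accelerated on all smooth strongly convex functions, but they take steps outside (1.2). Negative momentum is known to help in convex-concave problems [16].

The plan of reaching the floor of a valley and then moving along it goes back to the ravine method [17]. When step lengths may be chosen freely, separable multiscale functions can be minimized with logarithmic dependence on $\kappa$ [18]. Here the line search fixes the step lengths, and $\beta_k$ is the only control. Our step with $\beta_k=-1$ resembles the correction in the extragradient method [19]. The lower bound uses a resisting oracle, as in [10], and the interpolation theorem of [20].

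Section 2 gives the method and its rate. Section 3 proves the lower bound. Section 4 discusses the scope of both results. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Method 2.1 and its convergence analysis

**Method 2.1**

Every iteration is (1.2) with exact line search. The method stops if $g_k=0$.

Step 1. Choose $x_1$. Set $\delta=\kappa^{-1/4}$ and $M=\lceil6K\sqrt\kappa\log\kappa\rceil$.

Step 2. Do one iteration with $\beta_k=0$ and one with $\beta_k=-1$.

Step 3. Repeat $2M$ times: do one iteration with $\beta_k=-\|g_k\|/(\delta\|d_{k-1}\|)$ and one with $\beta_k=-1$.

Step 4. Do one iteration with $\beta_k=0$ and $M-1$ iterations with $\beta_k=\beta_k^{FR}$. Go to Step 2.

We call Steps 2–4 a *cycle*. The method uses neither $P$ nor $\theta$. The choice $\beta_k=-1$ nearly cancels the $Q$-components of two successive gradients, and this allows Step 3 to make $Pg_k$ small. Step 4 then takes long steps.

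**Assumption 2.2**

$f\in\mathcal F(\kappa,K)$ and $\kappa\ge C_0K^8$, where $C_0$ is a sufficiently large absolute constant.

Thus $K^4\delta^2$ is as small as we wish. Multiplying $f$ by a constant does not change the iterates, so we take $\theta=1$. Put $\mu=1/\kappa=\delta^4$, $\|x\|_A^2=x\cdot Ax$ and $\|g\|_*^2=\|Pg\|^2+\kappa\|Qg\|^2$.

For points $x,x'$ with gradients $g,g'$, let $B(x',x)=f(x')-f(x)-g\cdot(x'-x)$. The standard inequalities for smooth strongly convex functions give

$$\tfrac12\|x'-x\|_A^2\le B(x',x)\le\tfrac K2\|x'-x\|_A^2,\qquad\|g'-g\|_*^2\le2KB(x',x),\tag{2.1}$$

$$\|g\|^2\ge2\mu(f(x)-f^*),\qquad\|Qg\|^2\le2K\mu(f(x)-f^*).\tag{2.2}$$

If $x'=x+\alpha d$ is an exact step and $\sigma=-g\cdot d$, then (2.1) gives

$$\frac{\sigma}{K\|d\|_A^2}\le\alpha\le\frac\sigma{\|d\|_A^2},\qquad f(x)-f(x')\ge\frac{\sigma^2}{2K\|d\|_A^2}\ge\frac{\alpha\sigma}{2K},\qquad\|g'-g\|_*^2\le K\alpha\sigma.\tag{2.3}$$

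Let a cycle start with error $\Delta=f-f^*$. We call it *slow* if it lowers $f$ by at most $c_0\Delta/K^2$, where $c_0=1/1536$. Throughout a slow cycle, (2.2) gives

$$\|g\|^2\ge\mu\Delta,\qquad\|Qg\|^2\le2K\mu\Delta.\tag{2.4}$$

**Lemma 2.3.** *Suppose that Assumption 2.2 holds. In a slow cycle, the gradient at the end of Step 3 satisfies $\|Pg\|^2\le CK^4\delta^2\|g\|^2$.*

*Proof.* Let the first iteration of Step 2 have step length $\alpha$ and gradients $g,g'$. By (2.2) and (2.3), $K\mu\alpha\le c_0$. The second direction is $g-g'$. Its norm is at least $\|g\|$, and $\|Q(g-g')\|^2\le\mu K\alpha\|g\|^2$. Hence its unit vector $u$ has $\|Qu\|\le1/4$.

Consider a pair of iterations $x\to x'\to x''$ in Step 3, with step lengths $\alpha,\alpha'$. Let $u$ be the preceding unit direction, put $G=\|g\|$, and assume $\tau=\|Qu\|\le1/4$. The two directions are

$$d=-g-\frac G\delta u,\qquad d'=-g'-d=g-g'+\frac G\delta u.$$

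We have $\|d\|^2=G^2(1+\delta^2)/\delta^2$ and $\|Pd\|^2\ge G^2/(2\delta^2)$. By (2.3),

$$\frac{\delta^2}{2K}\le\alpha\le2\delta^2,\qquad\|g'-g\|_*^2\le2K\delta^2G^2.\tag{2.5}$$

By (1.3), $\|d'\|\ge\|d\|$. So $u'=d'/\|d'\|$ satisfies

$$\|Qu'\|\le\frac{\tau+\sqrt{2K}\,\delta^4}{\sqrt{1+\delta^2}}\le\Big(1-\frac{\delta^2}4\Big)\tau+\sqrt{2K}\,\delta^4.$$

Thus the bound $\tau\le1/4$ persists, and $\tau\le7\sqrt K\delta^2$ after the first $M$ pairs. Since $\|g'\|\le2G$, (2.3) also gives

$$\alpha'\le8\delta^2,\qquad\|g''-g'\|_*^2\le32K\delta^2G^2.\tag{2.6}$$

Let $\bar x$ minimize $f$ on $x+\operatorname{range}P$. Put $\bar g=\nabla f(\bar x)$ and $E(x)=f(x)-f(\bar x)$. Then $P\bar g=0$ and $E(x)=B(x,\bar x)\le\Delta$. By (2.1),

$$\|Pg\|^2+\kappa\|Qg-\bar g\|^2\le2KE(x)\le K\|Pg\|^2.\tag{2.7}$$

Now take one of the last $M$ pairs. Write $s=x''-x=-\alpha g'+tu'$, where $t=(\alpha'-\alpha)\|d'\|$. By convexity, $f\ge f(\bar x)+\bar g\cdot s$ on $x''+\operatorname{range}P$. Together with (2.1) and $g''\cdot u'=0$, this gives

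$$E(x'')-E(x)\le(g''-\bar g)\cdot s-\tfrac12\|Ps\|^2=-\alpha(g''-\bar g)\cdot g'-t\,\bar g\cdot u'-\tfrac12\|Ps\|^2.$$

From (2.5)–(2.7),

$$(g''-\bar g)\cdot g'=Pg''\cdot Pg'+(Qg''-\bar g)\cdot Qg'\ge\tfrac12\|Pg\|^2-CK\delta^2G^2.$$

Moreover $|\bar g\cdot u'|\le14\sqrt K\delta^2G$ and $|t|\le2\|Ps\|+8\delta^2G$. Hence

$$|t\,\bar g\cdot u'|-\tfrac12\|Ps\|^2\le CK\delta^4G^2.$$

By (2.4), $G^2\le\|Pg\|^2+2K\mu\Delta$. Since $K^2\delta^2$ is small, we obtain

$$E(x'')\le E(x)-\frac{\delta^2}{8K}\|Pg\|^2+CK^2\delta^4\mu\Delta\le\Big(1-\frac{\delta^2}{4K}\Big)E(x)+CK^2\delta^4\mu\Delta.$$

As $(1-\delta^2/(4K))^M\le\delta^2\mu$, Step 3 ends with $E\le CK^3\delta^2\mu\Delta$. The lemma follows from (2.7) and (2.4). □

**Lemma 2.4.** *Suppose that Assumption 2.2 holds. In a slow cycle, every iteration of Step 4 lowers $f$ by at least $c\Delta/(K^5\sqrt\kappa)$.*

*Proof.* Number the iterates of Step 4 from $0$, and put $G=\|g_0\|$ and $p_j=d_j/\|g_j\|^2$. The usual identities of the Fletcher–Reeves method are

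$$p_j=-\sum_{i\le j}\frac{g_i}{\|g_i\|^2},\qquad g_j\cdot p_j=-1,\qquad\|p_j\|^2=\sum_{i\le j}\frac1{\|g_i\|^2}.$$

We show by induction that

$$\|Qg_j-g_0\|\le G/8,\qquad\|p_j\|^2\le2/G^2,\qquad\|Pp_j\|\le\|Pp_0\|.\tag{2.8}$$

By Lemma 2.3, $\|Pg_0\|\le G/16$, so (2.8) holds for $j=0$. Assume it for all indices below $j$, and write $x_{i+1}=x_i+t_ip_i$.

The cycle is slow, so (2.3) gives $\sum_{i<j}t_i\le2c_0\Delta/K$. Also $B(x_j,x_0)\le G\|x_j-x_0\|\le\sqrt2\sum_{i<j}t_i$. By (2.1) and (2.4),

$$\|Q(g_j-g_0)\|^2\le6c_0\mu\Delta\le G^2/256.$$

This proves the first inequality. It implies $G\|p_j\|\ge-g_0\cdot Qp_j\ge\frac78G^2\|p_j\|^2$, which proves the second.

The first inequality also implies $Qg_j\cdot Qg_i\ge G^2/2$ for $i<j$. Using (1.3), we get

$$Pg_j\cdot p_{j-1}=-Qg_j\cdot p_{j-1}\ge\tfrac12G^2\|p_{j-1}\|^2\ge\tfrac12.$$

Therefore

$$\|Pp_j\|^2=\|Pp_{j-1}\|^2-\frac{2Pg_j\cdot p_{j-1}}{\|g_j\|^2}+\frac{\|Pg_j\|^2}{\|g_j\|^4}\le\|Pp_{j-1}\|^2,$$

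and (2.8) is proved.

By (2.8) and Lemma 2.3, $\|p_j\|_A^2\le CK^4\delta^2/G^2$. By (2.3) and (2.4), each iteration lowers $f$ by at least $c\mu\Delta/(K^5\delta^2)$. □

**Theorem 2.5.** *Suppose that Assumption 2.2 holds and $0<\varepsilon\le1/2$. From any $x_1$, Method 2.1 reaches $f(x_k)-f^*\le\varepsilon(f(x_1)-f^*)$ within*

$$CK^5\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon)$$

*iterations.*

*Proof.* A cycle that is not slow lowers $f$ by more than $c_0\Delta/K^2$. By Lemma 2.4, a slow cycle lowers $f$ by at least $cM\Delta/(K^5\sqrt\kappa)\ge c\Delta/K^4$. So each cycle multiplies the error by at most $1-cK^{-4}$. A cycle has $5M+2$ iterations. □

## 3. The lower bound for nonnegative parameters

A *rule* computes $\beta_k$ as an arbitrary deterministic function of $\kappa$, $K$, $\theta$ and the history $(x_j,f(x_j),g_j)_{j\le k}$. We call it *conventional* if $\beta_k\ge0$ whenever $\beta_k^{PRP}\ge0$.

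**Theorem 3.1.** *For every conventional rule and every $\kappa\ge C$, there are $K\le C\log^{24}\kappa$, a function $f\in\mathcal F(\kappa,K)$ of at most $C\kappa$ variables with $\operatorname{rank}Q=1$, and a point $x_1$, such that the iterates with exact line search satisfy*

$$f(x_k)-f^*>\tfrac12\,(f(x_1)-f^*),\qquad k\le\kappa+1.$$

We build the function while the rule runs. Lemma 3.2 constructs a path that is compatible with convexity, whatever turning angles the rule chooses. Lemma 3.3 wraps this path on a sphere, which will give strong convexity. Lemma 3.4 controls the radius.

Consider the following game. It starts with orthonormal vectors $u_0,v_1$. At step $k$ an opponent chooses an angle $\phi_k>0$, and

$$u_k=\cos\phi_k\,u_{k-1}-\sin\phi_k\,v_k.\tag{3.1}$$

We answer with a length $\ell_k>0$ and a unit vector $v_{k+1}\perp u_k$. For $i\le j$ put

$$p_j=\sum_{l<j}\ell_lu_l,\qquad\Theta_{ij}=\Theta_{ji}=\sum_{i\le l<j}\phi_l,\qquad\Pi_{ij}=\sum_{i\le l<m<j}\phi_l\phi_m.$$

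All angles will be less than $2$, so $\Theta_{ij}>4$ implies $\Pi_{ij}\ge1$.

**Lemma 3.2.** *There are an absolute constant $\varrho>0$ and a strategy, using $O(N)$ dimensions in $N$ steps, such that for all angles in $(0,\pi/2+\varrho]$ and all $i<j$:*

(i) *$\ell_i\asymp\phi_i$ and $\|v_{i+1}-v_i\|\le C\phi_i$;*

(ii) *the inner product of $u_i$ or $v_i$ with $u_j$ or $v_j$ has modulus at most $Ce^{-c\Theta_{ij}}$;*

(iii) *$v_i\cdot(p_i-p_j)\ge c\min\{1,\Theta_{ij}^2\}$;*

(iv) *$v_j\cdot(p_j-p_i)\ge c\min\{1,\Pi_{ij}\}$;*

(v) *$\|p_j-p_i\|^2\ge c\Theta_{ij}-C$.*

*Proof.* We fix a small $\gamma>0$, and then $\varrho$ small in terms of $\gamma$. In this proof $c,C$ depend on neither, $c_\gamma$ depends only on $\gamma$, and $c'$ may depend on both.

*The strategy.* The steps are grouped into rounds. Inside a round we number them $1,2,\dots$ and put $b=u_0$, $h_0=v_1$. Let $h_1,h_2,\dots$ be *new* orthonormal vectors, orthogonal to everything used before. Write

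$$u_k=q_kb-a_k,\qquad a_k=\sum_ma_{k,m}h_m.$$

The round ends at the first step $J$ with $q_J<1/2$. Its total angle is then greater than $1$. The next round starts from $b'=u_J$ and $h_0'=v_{J+1}$. An unfinished last round can be completed by a step of angle $\pi/2$.

Step $k$ is *small* if $\phi_k\le\gamma$. Put $t_0=0$. Put $t_k=t_{k-1}+\phi_k/\gamma$ for a small step and $t_k=\lceil t_{k-1}\rceil+1$ otherwise. Let $e_k=e(t_k)$, where $e(m+t)=(1-t)h_m+th_{m+1}$ for integers $m\ge0$ and $0\le t\le1$.

For a small step we have $q_k\ge1/3$, and we put $\omega_k=e_k\cdot a_k/q_k$. For any other step $e_k$ is orthogonal to $a_0,\dots,a_k$, and we put $\omega_k=0$. We answer with the unit vector $v_{k+1}$ in the direction of

$$e_k+\omega_kb+\varrho(b-q_ku_k),\tag{3.2}$$

which is orthogonal to $u_k$.

Call step $J$ *abrupt* if $q_J<1/4$; then $\phi_J\ge1/4$. All other steps are *regular*. Note that $b-q_ku_k=(1-q_k^2)b+q_ka_k$. By induction, a regular step has $\cos\phi_k>0$, and its vectors $a_k,v_{k+1}$ have nonnegative coordinates in the basis $b,h_0,h_1,\dots$.

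Suppose step $k$ is small and $h_m$ occurs in $e_k$. Only steps $l$ with $t_{l-1}>m-1$ have contributed to $a_{k,m}$. These are all small, and their total angle is at most $2\gamma$. So (3.2) has norm in $[1/2,2]$, and

$$0\le\omega_k\le3\min\{2\gamma,\Theta_{1,k+1}\},\qquad0\le b\cdot v_{k+1}\le2(\omega_k+\varrho),\qquad q_J\ge-\varrho-b\cdot v_J.\tag{3.3}$$

Since $t_J\ge1$, we also have $|h_0\cdot v_{J+1}|\le2\varrho$. From (3.2), $\|v_{k+1}-v_k\|\le C\phi_k/\gamma$. Fix $\gamma'=c\gamma$ so that $v_l\cdot v_m\ge1/2$ whenever $\Theta_{lm}\le\gamma'$.

For $0\le l<k$ with $k$ regular, (3.1) gives, coordinatewise,

$$\frac{a_k}{q_k}-\frac{a_l}{q_l}\ge\frac12\sum_{l<m\le k}\sin\phi_m\,e_{m-1}.\tag{3.4}$$

We have $e(t)\cdot e(t')\ge1/4$ for $|t-t'|\le1/8$, and $q_k^{-2}=1+\|a_k/q_k\|^2$. Hence

$$q_l-q_k\ge c\min\{\gamma,\Theta_{l+1,k+1}\}^2.\tag{3.5}$$

So the total angle of a round is at most a constant $\Theta^*$ depending only on $\gamma$. We choose

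$$\ell_k=\frac{\min\{\gamma,\Theta_{1,k+1}\}-\min\{\gamma,\Theta_{1k}\}}\gamma+\frac{\phi_k}{\Theta^*},$$

increased by $1$ if the step is abrupt. Every round has total length in $[1,3]$, and (i) holds.

*Proof of* (ii). Let $y$ be orthogonal to the new vectors of a round. Then

$$|y\cdot b'|\le\tfrac12|y\cdot b|+|y\cdot h_0|,\qquad|y\cdot h_0'|\le C\gamma(|y\cdot b|+|y\cdot h_0|).$$

So $|y\cdot b|+4|y\cdot h_0|$ contracts by a factor $2/3$ in each round. This quantity bounds $|y\cdot u_k|$ and $|y\cdot v_k|$ within the round, which proves (ii).

*Proof of* (iii). Fix $j$. For a round that starts at the point $p_s$, with $s\le j$, put $X=b\cdot(p_j-p_s)$ and $Y=-h_0\cdot(p_j-p_s)$. The contraction above gives $|X|,|Y|\le C$. Let $X',Y'$ refer to the next round, and let them be zero if it starts after $j$. Summing over the steps of the round that precede $p_j$, we have

$$X=\sum\ell_kq_k+q_JX'-(b\cdot v_{J+1})Y',\qquad Y=\sum\ell_ka_{k,0}+a_{J,0}X'+(h_0\cdot v_{J+1})Y'.$$

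Let $D=\sum\ell_kq_k^+$, where $^+$ denotes the positive part. By (3.3) and the choice of $\ell_k$, each of these steps has $\omega_k\le18\gamma D$. Hence $X\ge D/2-C\varrho+q_J^+X'$. Since $q_J<1/2$ and $a_{J,0}\ge-\varrho$, backward induction gives

$$X\ge\tfrac12\sum\ell_kq_k^+-C\varrho,\qquad Y\ge\sum\ell_ka_{k,0}^+-C\varrho.\tag{3.6}$$

Now take the round containing step $i$. Its vectors $v_1,\dots,v_J$ have nonnegative inner products. By (3.1), $v_i\cdot u_l\le0$ for its regular steps $l\ge i$. Also $U=-v_i\cdot b'\ge-\varrho$ and $V=v_i\cdot h_0'\ge-2\varrho$.

The later rounds contribute $UX'+VY'$ to $v_i\cdot(p_i-p_j)$. In the next round, $-v_i\cdot u_k=Uq_k+Va_{k,0}$. By (3.6),

$$v_i\cdot(p_i-p_j)\ge\tfrac12\sum\ell_l(-v_i\cdot u_l)^+-C\varrho,\tag{3.7}$$

where the sum runs over the steps $i\le l<j$ of these two rounds.

If $\Theta_{il}\le\gamma'$, then (3.1) gives $-v_i\cdot u_l\ge c\Theta_{i,l+1}$. These steps contribute at least $c_\gamma\min\{\gamma',\Theta_{ij}\}^2$. For $\Theta_{ij}\le\gamma'$ there are no other steps. For $\Theta_{ij}>\gamma'$ we use (3.7) and the smallness of $\varrho$. This proves (iii), with a constant $c_\gamma$.

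*Proof of* (v). Take a round that lies between $p_i$ and $p_j$ together with its successor. Its vector $e_J$ is orthogonal to all earlier rounds. Within the round, $e_J\cdot u_k\le0$ and $e_J\cdot h_0'\ge1/8$. By (iii), $Y'\ge c_\gamma$, and by (3.6), $X'\ge-C\varrho$. So $e_J\cdot(p_i-p_j)\ge c_\gamma$. The vectors $e_J$ of different rounds are orthogonal and have norm at most $1$, which proves (v).

*Proof of* (iv). For $0\le l<k\le J$ in one round we claim

$$c'\Theta_{l+1,k+1}\le v_{k+1}\cdot u_l\le C\gamma.\tag{3.8}$$

If step $k$ is not small, then $(e_k+\omega_kb)\cdot u_l=0$. If it is small, then

$$(e_k+\omega_kb)\cdot u_l=q_l\,e_k\cdot(a_k/q_k-a_l/q_l)\in[0,\omega_k].$$

By (3.4), this is at least $c\Theta_{l+1,k+1}$ when $\Theta_{l+1,k+1}\le\gamma/8$. Further, $(b-q_ku_k)\cdot u_l\ge q_l-|q_k|$. This is bounded below by (3.5) for a regular step and by $1/4$ for an abrupt one. So (3.8) holds.

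Fix $i$. For a round that starts at $p_s$, with $s>i$, now put

$$X=b\cdot(p_s-p_i),\qquad Y=h_0\cdot(p_s-p_i),\qquad L=\min\Big\{1,\sum_{i\le l<s}\ell_l\Big\}.$$

The values for the next round are

$$X'=\sum\ell_k\,u_J\cdot u_k+q_JX-a_{J,0}Y,\qquad Y'=\sum\ell_k\,v_{J+1}\cdot u_k+(b\cdot v_{J+1})X+(h_0\cdot v_{J+1})Y.$$

In the round containing step $i$, the same formulas hold with $X=Y=0$ and with the sums starting at step $i$.

The first sum is at least $\frac18\sum\ell_k$. Indeed, if $J$ is regular, then $u_J\cdot u_k\ge q_Jq_k\ge1/8$ for $k<J$. If $J$ is abrupt, then $\ell_J\ge1$, and $u_J\cdot u_k\ge-C\gamma$ by (3.1) and (3.8). Using (3.3) and (3.8), induction over the rounds gives

$$L/16\le X\le8L,\qquad|Y|\le C\gamma L.\tag{3.9}$$

Let $v_j$ be the answer to a step of the round starting at $p_s$. If $i\ge s$, then (iv) follows from (3.8). Otherwise

$$v_j\cdot(p_j-p_i)=v_j\cdot(p_j-p_s)+(v_j\cdot b)X+(v_j\cdot h_0)Y.$$

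By (3.8) and (3.9), the first two terms are at least $c'\Pi_{sj}$ and $c'\Theta_{sj}\min\{1,\Theta_{is}\}$. By induction $Y\ge0$, so the third term is nonnegative after a regular step. After an abrupt step, $v_j\cdot b\ge\varrho/4$ and $|v_j\cdot h_0|\le2\varrho$. By (3.9), the third term then has modulus at most half the second.

Finally, $\Pi_{ij}=\Pi_{is}+\Theta_{is}\Theta_{sj}+\Pi_{sj}$. If $\Theta_{sj}>\gamma'$, the first two terms already give (iv). This case includes the end of every round, so $Y\ge c'\min\{1,\Pi_{is}\}$ with a fixed constant. If $\Theta_{sj}\le\gamma'$, then $v_j\cdot h_0\ge1/2$, and the three terms together give (iv). □

We now roll the path onto a sphere. Let $\eta>0$ be small, and let $n_1$ be a unit vector orthogonal to all vectors of the game. Let $R_k$ rotate $n_1$ towards $u_k$ by the angle $\eta\ell_k$, fixing the orthogonal complement of their plane. Put $T_k=R_1\cdots R_{k-1}$ and

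$$n_k=T_kn_1,\qquad\bar u_k=T_ku_k,\qquad\tilde u_k=T_ku_{k-1},\qquad\bar v_k=T_kv_k,\qquad X_{ij}=n_i\cdot n_j.$$

The vectors $n_k,\tilde u_k,\bar v_k$ are orthonormal.

**Lemma 3.3.** *For small $\eta$ and all $i\ne j$,*

$$|\tilde u_j\cdot n_i|\le C\eta,\qquad\bar v_j\cdot n_i=-\eta X_{ij}\,v_j\cdot(p_j-p_i)+O(\eta^3),\qquad X_{ij}\ge-C\eta^2.$$

*If $\Theta_{ij}\ge\eta^{-3}$, then $|X_{ij}|\le C\eta^2$.*

*Proof.* The vector $T_j^{-1}n_i$ is obtained from $n_1$ by applying the rotations between $i$ and $j$ one after another, inverted if $i<j$. Hence

$$T_j^{-1}n_i=X_{ij}n_1+\sum_lb_lu_l,\qquad|b_l|\le\eta\ell_l.\tag{3.10}$$

By Lemma 3.2(ii), the sum has inner product $O(\eta)$ with every $u_m$ and $v_m$. This proves the first bound.

It also shows that the rotation with index $l$ changes the coefficient of $n_1$ by $O(\eta^2\phi_l)$. Therefore

$$b_l=\pm\eta\ell_l\big(X_{ij}+O(\eta^2(1+\Theta_{lj}))\big),$$

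with the sign of $i-j$. Taking the inner product with $v_j$ and using (ii) again proves the second formula.

For $i<l<j$, we multiply the expansions (3.10) of $T_l^{-1}n_i$ and $T_l^{-1}n_j$. By (ii),

$$X_{ij}=X_{il}X_{lj}+O(\eta^2).\tag{3.11}$$

At the first $l$ with $X_{il}\le0$ we have $|X_{il}|\le C\eta^2$. So (3.11) gives the third bound.

Let $\Theta_{lj}\in[T,T+2]$ for a large constant $T$. By (3.10) and (v),

$$1-X_{lj}^2=\eta^2\|p_j-p_l\|^2+O_T(\eta^4)\ge\eta^2(cT-C).$$

By (3.11), $X_{ij}\le X_{il}-\eta^2$ as long as $X_{il}\ge1/4$. Hence $|X_{ij}|\le1/2$ whenever $\Theta_{ij}\ge C\eta^{-2}$. Applying (3.11) to $C\log(1/\eta)$ consecutive intervals of this size proves the last assertion. □

**Lemma 3.4.** *There is an absolute constant $m_0>0$ with the following property. Let $\eta$ be small, let $\phi_k,\ell_k$ be as in Lemma 3.2 with $\cos\phi_k\ge-\eta$, and let $\sigma_1=\xi_1=0$. Put*

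$$H_k=\max\{m_0,\ \xi_k+\sigma_k/2\},\qquad\hat\sigma_k=\sigma_k\cos\phi_k-H_k\sin\phi_k.$$

*If*

$$|\sigma_{k+1}-\hat\sigma_k-\ell_k|\le\eta\phi_k,\qquad|\xi_{k+1}-\xi_k-\eta\ell_k(\hat\sigma_k+\ell_k/2)|\le\eta^2\phi_k\tag{3.12}$$

*for $k<j$, then $|\sigma_j|,|\xi_j|\le C$.*

*Proof.* We show by induction that $-m_0\le\xi_k\le M_0$. The large constant $M_0$ is chosen first, then $m_0$, and $\eta$ is small in terms of both. We drop the index $k$, mark the next value by a prime, and use $|\cos\phi-\frac12\sin\phi|\le1-\phi/8$.

While these bounds hold, $-4M_0\le\sigma\le C$, with $C$ independent of $M_0$. The upper bound follows from $\sigma'\le(1-\phi/8)\sigma^++C\phi$. For the lower bound, $\sigma\le-2M_0$ implies $H=m_0$ and $\sigma'\ge\sigma$, while $\sigma>-2M_0$ implies $\sigma'\ge-4M_0$. In particular, $|\sigma'-\sigma|\le CM_0\phi$.

Suppose $\xi\ge M_0-1$. For a large constant $C_1$, consider

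$$W=\xi/\eta+C_1|\sigma/M_0+1/2|.$$

If $\sigma'>-M_0/4$, then $H\ge M_0-1+\sigma/2$ gives

$$M_0/4<\sigma'+M_0/2\le(\cos\phi-\tfrac12\sin\phi)(\sigma+M_0/2).$$

So the second term of $W$ drops by at least $C_1\phi/32$, and the first rises by at most $C\phi$. If $\sigma'\le-M_0/4$, the first term drops by at least $cM_0\phi$, and the second rises by at most $CC_1\phi$. Thus $W$ does not increase when $1\ll C_1\ll M_0$. Its second term is bounded, so $\xi\le M_0-1+O(\eta)$.

Suppose $\xi\le0$. Constants may now depend on $M_0$. We have $|H-\sigma^+/2|\le m_0$. By (3.12), the increment of $\xi/\eta-\sigma^2/2$ is

$$\tfrac12(\sigma^2-\hat\sigma^2)+O(\eta\phi)\ge c\phi(\sigma^+)^2-Cm_0\phi.$$

Also $\sigma'-\sigma\ge c\phi-C\phi\sigma^+$. So $\xi/\eta-\sigma^2/2+c_1\sigma$ does not decrease, if $c_1$ and then $m_0$ are small enough. Hence $\xi\ge-O(\eta)$. □

*Proof of Theorem 3.1.* Put $N=\lceil\kappa\rceil$, $\eta=c_2/\log\kappa$, $\theta=\eta^{12}$ and $r_*=c_3\eta^{-5}$, where $c_2,c_3$ are small constants. We construct

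$$f(t,y)=\frac\theta{2\kappa}\Big(t-\frac\kappa\theta\Big)^2+\psi(y),\qquad t\in R.$$

*The data shown to the rule.* The $k$th iterate is $x_k=(t_k,y_k)$, with $y_k=\rho_kn_k$. The direction $d_{k-1}$ is a positive multiple of

$$D_k=(\zeta_k,\ \tilde u_k+\eta\sigma_kn_k).$$

We also keep a scale $r_k>0$. Put $\xi_k=\eta^{-1}\log(\rho_k/r_k)$ and $\varepsilon_k=1-\theta t_k/\kappa$. Initially $t_1=\zeta_1=\sigma_1=0$ and $\rho_1=r_1=r_*$. With $H_k$ as in Lemma 3.4, we report

$$\psi(y_k)=\psi_k=\eta^2r_k^2,\qquad g_k=(-\varepsilon_k,w_k),\qquad w_k=\nu_kr_k(\bar v_k+\eta H_kn_k+\lambda_k\tilde u_k).$$

The numbers $\nu_k>0$ and $\lambda_k$ are determined by $g_k\cdot D_k=0$ and $\|g_k\|=r_k$, that is,

$$\nu_k(\lambda_k+\eta^2H_k\sigma_k)=\frac{\varepsilon_k\zeta_k}{r_k},\qquad\nu_k^2(1+\eta^2H_k^2+\lambda_k^2)=1-\frac{\varepsilon_k^2}{r_k^2}.\tag{3.13}$$

Let $z_k$ be the first component of $D_k/\|D_k\|$. We maintain by induction, for $k\le N+1$,

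$$\tfrac12\le\varepsilon_k\le1,\qquad0\le z_k\le\tfrac12,\qquad r_k\ge r_*/2,\qquad|\sigma_k|,|\xi_k|\le C,\qquad\beta_k^{PRP}\ge0\ \ (k\ge2).\tag{3.14}$$

Under these bounds (3.13) has a solution with $\nu_k=1+O(\eta^2)$ and $\lambda_k=O(\eta^2)$. Also $\rho_k=r_k(1+O(\eta))$.

The rule is conventional, so $d_k=-g_k+\omega\nu_kr_kD_k$ with $\omega\ge0$. Define $\phi_k\in(0,\pi)$ by $\cot\phi_k=\omega-\lambda_k$. Then $\cos\phi_k\ge-C\eta^2$, and we use $\phi_k$ as the opponent's move. The $y$-part of $d_k$ is

$$\frac{\nu_kr_k}{\sin\phi_k}(\bar u_k+s_kn_k),\qquad s_k=\eta\hat\sigma_k+O(\eta^3\phi_k).$$

We move along $d_k$ until the $y$-part is a positive multiple of $n_{k+1}$. With $a=\eta\ell_k$, this gives

$$\rho_{k+1}=\frac{\rho_k}{\cos a-s_k\sin a},\qquad y_{k+1}-y_k=\rho_{k+1}\sin a\,(\bar u_k+s_kn_k),\qquad\eta\sigma_{k+1}=\frac{s_k+\tan a}{1-s_k\tan a}.\tag{3.15}$$

It also determines $t_{k+1}$ and $\zeta_{k+1}$. Finally we set

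$$r_{k+1}^2=(1-\eta^9\phi_k^2+\Gamma_k)r_k^2,\qquad\Gamma_k=\frac{\varepsilon_{k+1}(t_{k+1}-t_k)}{\eta^2r_k^2}.\tag{3.16}$$

*Proof of* (3.14). Let $\chi_k\in(0,\pi/2]$ be the angle between $d_k$ and $D_k$. Since $g_k\perp D_k$,

$$z_{k+1}=z_k\cos\chi_k+\frac{\varepsilon_k}{r_k}\sin\chi_k,\qquad\sin\chi_k=\frac{r_k}{\|d_k\|}.\tag{3.17}$$

In particular $0<z_{k+1}\le0.6$. It follows that $\chi_k\asymp\phi_k$ and $t_{k+1}-t_k\asymp\eta r_k\phi_kz_{k+1}$.

Let $S=\sum_{l\le k}r_l\phi_l$. Summing (3.16) and using the Cauchy–Schwarz inequality, we get

$$r_{k+1}^2+\eta^9S^2/N\le r_*^2+CS/\eta.$$

Hence $S\le C\eta^{-10}N$, $r_{k+1}^2\le C\eta^{-11}N$ and $t_{k+1}\le C\eta^{-9}N$. So $\varepsilon_{k+1}\ge1-C\eta^3$, and

$$\Gamma_k\asymp\frac{z_{k+1}\phi_k}{\eta r_k},\qquad|\log(r_{k+1}/r_k)|\le C\eta^4\phi_k.\tag{3.18}$$

By (3.17), $z_{k+1}\ge c\phi_k/r_k$. If $c_3$ is small, then $r_k\le r_*$ implies $\Gamma_k\ge\eta^9\phi_k^2$. Thus $r_{k+1}\ge r_*/2$.

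Expanding (3.15) and using (3.18) gives (3.12), so Lemma 3.4 bounds $\sigma_{k+1}$ and $\xi_{k+1}$.

From (3.16)–(3.18),

$$z_{k+1}^2\le(1-c\phi_k^2)z_k^2+C\eta\Gamma_k,\qquad\log(r_{k+1}/r_k)\ge\Gamma_k/4-\eta^9\phi_k^2.$$

Since $\log(6r_k/r_*)\ge1$, induction gives $z_{k+1}^2\le4C\eta\log(6r_{k+1}/r_*)$. This is at most $4C\eta\log\kappa\le1/4$ for small $c_2$.

Lastly, $\|g_{k+1}-g_k\|\ge|g_k\cdot d_k|/\|d_k\|\ge cr_k\phi_k$. By (3.16),

$$2g_{k+1}\cdot(g_{k+1}-g_k)=\|g_{k+1}-g_k\|^2+r_{k+1}^2-r_k^2\ge0.$$

This completes the induction.

*Existence of $\psi$.* Put $B_{ij}=\psi_i-\psi_j-w_j\cdot(y_i-y_j)$. We claim that, for all $i\ne j$,

$$B_{ij}\ge\theta\big(\|w_i-w_j\|^2+\|y_i-y_j\|^2\big).\tag{3.19}$$

First let $i<j$ and $\Theta_{ij}\le4$. Put $\Delta_l=y_{l+1}-y_l$. By (3.16) and $g_{l+1}\cdot d_l=0$, we have $B_{l,l+1}=\eta^{11}r_l^2\phi_l^2$. Moreover,

$$B_{ij}=\sum_{i\le l<j}\big[(w_j-w_{l+1})\cdot\Delta_l+B_{l,l+1}\big],\qquad B_{ji}=\sum_{i\le l<j}\big[(w_{l+1}-w_i)\cdot\Delta_l-B_{l,l+1}\big].$$

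In step $k$ the quantities $\sigma,H,\zeta,\varepsilon$ change by $O(\phi_k)$. By (3.13), $\nu$ and $\lambda$ change by $O(\eta^2\phi_k)$. Also $\|T_{k+1}-T_k\|\le C\eta\phi_k$. So, for indices between $i$ and $j$,

$$w_k-w_m=r_jT_l(v_k-v_m)+O(\eta r_j\Theta_{km}),\qquad\Delta_l=\eta r_j\ell_l\,(T_lu_l+O(\eta)).$$

Since $v_{l+1}\cdot u_l=0$, we obtain

$$B_{ij}=\eta r_j^2\big(v_j\cdot(p_j-p_i)+O(\eta\Pi_{ij})\big)+\sum_{i\le l<j}B_{l,l+1},$$

$$B_{ji}=\eta r_j^2\big(v_i\cdot(p_i-p_j)+O(\eta\Theta_{ij}^2)\big).$$

We have $\Theta_{ij}^2=2\Pi_{ij}+\sum\phi_l^2$. By Lemma 3.2(iii) and (iv), both $B_{ij}$ and $B_{ji}$ are at least $c\eta^{11}r_j^2\Theta_{ij}^2$. The norms in (3.19) are at most $Cr_j\Theta_{ij}$, so (3.19) holds for these pairs.

Now let $\Theta_{ij}>4$, with $i,j$ in either order. By Lemma 3.2(ii)–(iv), $S_{ij}=v_j\cdot(p_j-p_i)\asymp1$. Also $H_j\asymp1$. By Lemma 3.3,

$$w_j\cdot(y_j-y_i)=\eta\nu_jr_j\big(H_j\rho_j-(H_j-S_{ij})X_{ij}\rho_i\big)+O(\eta^3r_ir_j).$$

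If $\Theta_{ij}<\eta^{-3}$, then (3.18) gives $\rho_i=\rho_j(1+O(\eta))$, and $H_j(1-X_{ij})+S_{ij}X_{ij}\ge c$. If $\Theta_{ij}\ge\eta^{-3}$, then $X_{ij}=O(\eta^2)$. In both cases

$$B_{ij}\ge\eta^2r_i^2-\eta^2r_j^2+c\eta r_j^2-C\eta^3r_ir_j\ge\tfrac12\eta^2(r_i^2+r_j^2).$$

Since $\|w_k\|,\|y_k\|\le2r_k$, this proves (3.19).

We use the following theorem [20, Theorem 4]. Finitely many triples $(y_k,F_k,G_k)$ are the points, values and gradients of a convex function with $L$-Lipschitz gradient if and only if

$$F_i-F_j-G_j\cdot(y_i-y_j)\ge\frac{\|G_i-G_j\|^2}{2L}\qquad\text{for all }i,j.$$

By (3.19), it applies to $F_k=\psi_k-\frac\theta2\|y_k\|^2$ and $G_k=w_k-\theta y_k$, with $L=1/\theta$. Adding $\frac\theta2\|y\|^2$ to the interpolant gives $\psi$. Then $f\in\mathcal F(\kappa,K)$ with $K=1+\eta^{-24}$.

*Conclusion.* The function $f$ is strongly convex and $g_{k+1}\cdot d_k=0$. So the constructed points are exactly the iterates of the rule on $f$. They satisfy

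$$f(x_k)-f^*\ge\frac{\kappa\varepsilon_k^2}{2\theta},\qquad f(x_1)-f^*\le\frac{\kappa+r_*^2}{2\theta}.$$

Since $\varepsilon_k\ge1-C\eta^3$ and $r_*^2=O(\log^{10}\kappa)$, the theorem follows. □

## 4. Discussions of the Method 2.1 and the lower bound

**Discussion 4.1** For large $\kappa$, the functions of Theorem 3.1 satisfy Assumption 2.2. On them Method 2.1 halves the error in $\sqrt\kappa\,(\log\kappa)^{O(1)}$ iterations, while the given conventional rule needs more than $\kappa$. Conventional rules include the formulas of [1-5], the hybrids of [7, 8], and all their maxima, minima and convex combinations, with any deterministic restart test.

**Discussion 4.2** The rule of [9] takes its negative branch only when $|g_k\cdot d_k|>\|g_k\|^2$. By (1.3), this never happens under exact line search, so that rule is also conventional.

The construction in Section 3 works equally well with $f$ multiplied by any fixed positive constant. Once the modulus of strong convexity is at least $2$, an exact step lowers $f$ by at least $\alpha_k^2\|d_k\|^2$, and it satisfies the Wolfe-type conditions used in [9]. Theorem 3.1 therefore also limits any guarantee that holds for all such Wolfe-type steps.

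**Discussion 4.3** Let $f$ be bounded below with $L$-Lipschitz gradient, but not necessarily convex. Suppose that each line search attains the minimum on its ray. The first iteration of each cycle lowers $f$ by at least $\|g_k\|^2/(2L)$. So Method 2.1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$ for any choice of $\delta$ and $M$.

**Discussion 4.4** Theorem 2.5 needs exact line search and the two-scale structure (1.4), and the method uses the values of $\kappa$ and $K$. We do not know whether $\sqrt\kappa$ is the best order on this class. We also do not know whether parameters of both signs can gain a power of the condition number on all smooth strongly convex functions. Theorem 3.1 does not cover randomized rules or a fixed dimension. The constants and the powers of $K$ and $\log\kappa$ have not been optimized, and no numerical results are reported.
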